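# Truncated Gröbner Bases by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb Z^{d\times n}$ have no non-zero non-negative vector in its kernel, and let $b$ be a feasible right hand side. Thomas and Weismantel showed that Buchberger's algorithm, started from binomial generators of the toric ideal $I_A$ and truncated at $b$, computes the part of the reduced Gröbner basis in degrees $\beta\preceq b$. This part is a minimal test set for the integer programs with those right hand sides. We give a short, self-contained proof. If a program has $N$ solutions, the corresponding component of $I_A$ has dimension $N-1$. Each non-optimal solution contributes at most one to this dimension, and contributes nothing unless the computed set improves it. Hence all $N-1$ of them can be improved.

**Key words:** integer programming, test set, toric ideal, truncated Gröbner basis, dimension count.

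## 1 Introduction

We consider the integer programs $\text{minimize}\{cx : Ax=b,\ x\in\mathbb N^n\}$, written $IP_{A,b,c}$, with $A\in\mathbb Z^{d\times n}$ and $c\in\mathbb R^n$. Throughout we assume that $\{x\in\mathbb R^n_{\ge0}:Ax=0\}=\{0\}$, so that each program has finitely many solutions. We also assume that $b$ is *feasible*, that is, $b\in\mathcal C_{\mathbb N}(A)=\{Ap:p\in\mathbb N^n\}$. Ties in cost are broken lexicographically. This gives a total order $<_c$ on $\mathbb N^n$, about which we use only that $q<_cp$ is equivalent to $q+w<_cp+w$. A *test set* for a family of programs is a set $T\subseteq\mathbb Z^n$ such that every non-optimal solution $p$ of a program in the family can be replaced by a better solution $p-v$ with $v\in T$.

Conti and Traverso [5] solved these programs, for all $b$ at once, with the reduced Gröbner basis $\mathcal G_c$ of the toric ideal $I_A$. Thomas [13] described $\mathcal G_c$ as a minimal test set. For a single $b$, a part of it suffices. Write $\beta\preceq b$ if $\beta$ and $b-\beta$ are both feasible. Thomas and Weismantel [14] proved that Buchberger's algorithm [3], restricted to S-binomials of degree $\preceq b$, still finds all elements of $\mathcal G_c$ of degree $\preceq b$. These elements act as a Gröbner basis in those degrees and form a minimal test set for the programs $IP_{A,\beta,c}$ with $\beta\preceq b$. This is the main result of [14] (Proposition 2.7, Theorem 2.8 and Corollary 2.9 there), and we prove all of it. See [1, Section 10.2] and [9] for other forms of truncation.

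The difficulty is to pass from a condition on pairs of binomials to a statement about every non-optimal solution. In [14] this passage and termination are both inherited from the untruncated algorithm, so they rest on Buchberger's criterion and Dickson's lemma. The most direct treatment we know is that of Hemmecke and Malkin [7, Section 2], adapted to truncation in [11, Section 4] and building on [13] and [16]. It joins two solutions by a path whose highest node is as low as possible, and reroutes the path around that node. To start from generators of $I_A$, one also needs the theorem that generators connect the solutions of each program [6]. Proofs by rewriting use well-founded induction instead, either in Newman's lemma [8] or to show that a normal form operator annihilates the ideal [2], [4].

Here the passage reduces to the fact that $N-1$ integers, each at most one and with sum $N-1$, are all equal to one. No paths, minimal counterexample or confluence lemma are needed, and termination follows from the finiteness of the feasible regions. The ingredients are classical. That two reductions of one monomial agree modulo smaller ones is Bergman's form of the S-pair condition [2], also used in [4]. Treating the monomial multiples of the generators by linear algebra goes back to Macaulay; see [10] and [12]. Known dimensions serve as a stopping rule for Buchberger's algorithm in [15]. Our contribution is to let a dimension count replace the rerouting or rewriting argument.

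Section 2 contains the proof, with the count in Proposition 2.3. It assumes no result from the theory of Gröbner bases. In Section 3 we apply the same proposition to the combinatorial algorithm of [16] and [14] for programs in inequality form with non-negative data.

## 2 A dimension count for the truncated Buchberger algorithm

Let $k$ be a field. The *degree* of a monomial $x^p\in k[x_1,\dots,x_n]$ is $Ap$. We order monomials by $<_c$ and write $in_c(f)$ for the largest monomial of a polynomial $f\ne0$. Let $p^*$ denote the optimal solution of $IP_{A,Ap,c}$. We call $p$, and also $x^p$, *optimal* if $p=p^*$. Let $\mathcal M$ be the set of componentwise minimal non-optimal points of $\mathbb N^n$.

The toric ideal $I_A$ is the kernel of the map $x^p\mapsto t^{Ap}$. In other words,

$$f\in I_A\iff\text{in each degree, the coefficients of } f \text{ sum to zero.}\tag{1}$$

Hence $I_A$ is the direct sum of its homogeneous components $I_A(\beta)$. Put $I_A[b]=\bigoplus_{\beta\preceq b}I_A(\beta)$. The *initial ideal* $in_c(I_A)$ is generated by the leading monomials of the non-zero elements of $I_A$. The *reduced Gröbner basis* $\mathcal G_c$ consists of the elements of $I_A$ of the form $x^p-f$, where $x^p$ is a minimal generator of $in_c(I_A)$ and no monomial of $f$ lies in $in_c(I_A)$. The following facts are standard; for (iii) compare [13].

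**Lemma 2.1** *(i) If there are $N\ge1$ monomials of degree $\beta$, then $\dim I_A(\beta)=N-1$.*

*(ii) The set of monomials of degree $\preceq b$ is finite and closed under taking divisors.*

*(iii) The monomials in $in_c(I_A)$ are the non-optimal ones, and $\mathcal G_c=\{x^p-x^{p^*}:p\in\mathcal M\}$.*

*Proof.* Part (i) follows from (1). The monomials in (ii) are exactly the divisors of the finitely many monomials of degree $b$.

For (iii), a non-optimal $x^p$ is the leading monomial of $x^p-x^{p^*}\in I_A$. Conversely, by (1), a non-zero $f\in I_A$ has a second monomial of the same degree as $in_c(f)$. So $in_c(f)$ is non-optimal, and so are its multiples. The minimal generators of $in_c(I_A)$ are therefore the $x^p$ with $p\in\mathcal M$. By (1), the only combination $f$ of optimal monomials with $x^p-f\in I_A$ is $x^{p^*}$. ∎

By a *binomial* we mean $x^p-x^q$ with $Ap=Aq$ and $q<_cp$. The algorithm below stores every non-zero difference of two monomials with this choice of sign. A *shift* of a set $G$ of binomials is a product $x^wg$ with $g\in G$ and $w\in\mathbb N^n$.

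A *reduction step* modulo $G$ replaces a term $\lambda x^p$ of a polynomial by $\lambda x^q$, where $x^p-x^q$ is a shift of $G$. It thus subtracts a scalar multiple of a shift. Number the monomials of each degree $1,2,\dots$ in increasing order. A step lowers the sum of the numbers of the monomials present, so every sequence of steps ends. The result is called a *normal form*. A step on $f$ also gives a step on each multiple $x^wf$.

For binomials $g,h$ with $\ell=\operatorname{lcm}(in_c(g),in_c(h))$, the *S-binomial* is

$$S(g,h)=\frac{\ell}{in_c(g)}\,g-\frac{\ell}{in_c(h)}\,h .$$

We assign it the degree of $\ell$. It is a difference of two monomials of that degree, possibly equal, and it remains so under reduction. We can now state the algorithm of [14], with its final autoreduction written out.

**The $b$-Buchberger algorithm**

**Input:** A finite set $F$ of binomials generating $I_A$, and the vectors $b$ and $c$.

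1. Set $G=F$.
2. For all $g,h\in G$ such that $S(g,h)$ has degree $\preceq b$, compute a normal form of $S(g,h)$ modulo $G$. Add the non-zero results to $G$. Repeat until $G$ does not change.
3. While some $g\in G$ admits a reduction step modulo $G\setminus\{g\}$, replace $g$ by the result of that step, or delete $g$ if the result is zero.

**Output:** The set $G$, and its subset $T_c(b)$ of elements of degree $\preceq b$.

**Example 2.2** Let $A=(1\ \,2\ \,3)$, $c=(1,1,1)$ and $b=5$. Call the variables $x,y,z$ and take $F=\{x^2-y,\ xy-z\}$. The first round adds $xz-y^2$, of degree $4$. Of the two new S-binomials, $xy^2-yz$ reduces to zero, while $y^3-z^2$ has degree $6$ and is skipped. Thus $T_c(5)=\{x^2-y,\ xy-z,\ xz-y^2\}$.

**Proposition 2.3** *Let $G$ be a set of binomials generating $I_A$. Suppose that every $S(g,h)$ of degree $\preceq b$, with $g,h\in G$, can be reduced to zero modulo $G$. Then*

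$(*)$ *every non-optimal monomial of degree $\preceq b$ is divisible by $in_c(g)$ for some $g\in G$.*

*Proof.* Let $m_1<_c\dots<_cm_N$ be the monomials of a degree $\beta\preceq b$. Let $V_j$ be the span of the shifts of $G$ whose leading monomial is among $m_1,\dots,m_j$. No shift has leading monomial $m_1$, and the shifts are homogeneous and span $I_A$. Therefore

$$0=V_1\subseteq V_2\subseteq\dots\subseteq V_N=I_A(\beta).$$

Two shifts with the same leading monomial $m_j$ differ by a monomial multiple of an S-binomial of degree $\preceq\beta$, so their difference reduces to zero. This difference involves only $m_1,\dots,m_{j-1}$, and reduction only lowers monomials. Every shift subtracted on the way thus lies in $V_{j-1}$, and so does the difference. Hence $\dim V_j/V_{j-1}\le1$. But by Lemma 2.1 (i),

$$\sum_{j=2}^N\dim V_j/V_{j-1}=\dim I_A(\beta)=N-1 .$$

So every summand equals one, and each of $m_2,\dots,m_N$ is the leading monomial of a shift. ∎

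**Example 2.2 continued.** The monomials of degree $4$ are $y^2<_cxz<_cx^2y<_cx^4$. For $G=F$, the spaces $V_j$ have dimensions $0,0,2,3$. No element of $F$ improves $xz$, which forces a jump of two elsewhere. The jump occurs at $x^2y$, where an S-binomial fails to reduce to zero. After $xz-y^2$ is added, the dimensions are $0,1,2,3$.

**Theorem 2.4** *Let $A$, $b$ and $c$ be as in Section 1, and let $F$ be a finite set of binomials generating $I_A$. For all choices of reduction steps, the $b$-Buchberger algorithm terminates with $T_c(b)=\mathcal G_c\cap I_A[b]$. Moreover:*

*(i) Each monomial of degree $\preceq b$ in $in_c(I_A)$ is a multiple of $in_c(g)$ for some $g\in T_c(b)$.*

*(ii) All elements of $I_A[b]$ reduce to zero modulo $T_c(b)$.*

*(iii) If all monomials of $f=\sum\lambda_px^p$ have degree $\preceq b$, then $\sum\lambda_px^{p^*}$ is the only normal form of $f$ modulo $T_c(b)$.*

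*Proof.* Step 2 adds only binomials of degree $\preceq b$, so it ends by Lemma 2.1 (ii). Step 3 ends because each replacement lowers the sum, over all elements of $G$, of the numbers of their monomials.

An element of $G$ is reducible by itself, so all normal forms in the last round of Step 2 are zero. Since $F\subseteq G\subseteq I_A$, Proposition 2.3 gives $(*)$. Step 3 preserves $(*)$, because a leading monomial is lost only when it is a multiple of the leading monomial of an element that stays.

Now let $G$ be the final set, and let $g=x^p-x^q\in T_c(b)$. No leading monomial of $G$ divides $x^q$ or a proper divisor of $x^p$. For elements other than $g$, this holds because Step 3 has ended. For $g$ itself, it holds because the non-zero vector $q-p\in\ker A$ cannot be non-negative. By $(*)$, the monomial $x^q$ and all proper divisors of $x^p$ are optimal. Thus $q=p^*$ and $p\in\mathcal M$.

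Conversely, let $p\in\mathcal M$ with $Ap\preceq b$. By $(*)$, some leading monomial of $G$ divides $x^p$. Being non-optimal, it equals $x^p$. With Lemma 2.1 (iii) we obtain

$$T_c(b)=\{x^p-x^{p^*}:p\in\mathcal M,\ Ap\preceq b\}=\mathcal G_c\cap I_A[b].$$

Part (i) follows from $(*)$ and Lemma 2.1 (ii), (iii). Reduction introduces no new degrees and preserves the sum of the coefficients in each degree. By (i), a reduction of $f$ ends only when all remaining monomials are optimal. This proves (iii), and (ii) follows by (1). ∎

For $v\in\mathbb Z^n$, write $v=v^+-v^-$ with $v^+,v^-\in\mathbb N^n$ of disjoint support.

**Corollary 2.5** *The vectors $p-p^*$ with $x^p-x^{p^*}\in T_c(b)$ form a test set for the programs $IP_{A,\beta,c}$, $\beta\preceq b$. Every test set for this family has at least $|T_c(b)|$ elements. In particular, $T_c(b)$ is a minimal test set.*

*Proof.* If $y$ is a non-optimal solution, Theorem 2.4 (i) gives $x^p-x^{p^*}\in T_c(b)$ with $p\le y$. Then $y-(p-p^*)$ is a better solution.

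For each $x^p-x^{p^*}\in T_c(b)$, any test set must contain a vector $v$ such that $p-v$ is a better solution than $p$. Then $v^+\le p$. Subtracting $p-v^+$ from both solutions shows that $v^-<_cv^+$ and $Av^-=Av^+$. So $v^+$ is non-optimal, and $v^+=p$ because $p\in\mathcal M$. Different points $p$ therefore need different vectors $v$. ∎

Since deciding whether $\beta\preceq b$ is itself an integer feasibility problem, it is suggested in [14] to test only whether $b-\beta\in\{Ax:x\in\mathbb R^n_{\ge0}\}$. The proof of Theorem 2.4 covers this version. Every S-binomial of degree $\preceq b$ is still treated. Every exponent admitted lies below a point of the polytope $\{x\in\mathbb R^n_{\ge0}:Ax=b\}$, so Step 2 still ends. The output elements of degree $\preceq b$ are again $\mathcal G_c\cap I_A[b]$.

## 3 The case of non-negative data

Let $A=(a_1,\dots,a_n)$, $b$ and $u$ be non-negative and integral, and consider the program $\text{maximize}\{cx:Ax\le b,\ x\le u,\ x\in\mathbb N^n\}$. We use the translation into binomials from [14, Section 3]. With slack variables $s$ and $r$, the program has cost vector $(-c,0,0)$, right hand side $(b,u)$ and matrix

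$$A'=\begin{pmatrix}A&I_d&0\\ I_n&0&I_n\end{pmatrix}.$$

This matrix satisfies the assumption of Section 1, and its order $\preceq$ is the componentwise order on $\mathbb N^{d+n}$. For $v\in\mathbb Z^n$ put

$$g_v=x^{v^-}s^{(Av)^+}r^{v^+}-x^{v^+}s^{(Av)^-}r^{v^-}.$$

The integer kernel of $A'$ consists of the vectors $(v,-Av,-v)$. Hence every difference of two monomials of equal degree is a monomial multiple of some $g_v$. We use three terms.

- A vector $v\neq0$ is *improving* if the first monomial of $g_v$ is the leading one. Exactly one of $\pm v$ is improving, and test vectors in this section are added to solutions.
- A vector $v$ *fits* if $Av^+,Av^-\le b$ and $v^+,v^-\le u$. This says that the degree $(\max\{Av^+,Av^-\},\,v^++v^-)$ of $g_v$ is at most $(b,u)$.
- An improving $v$ *reduces* $z$ if $v^+\le z^+$, $v^-\le z^-$ and $(Av)^+\le(Az)^+$. This says that the leading monomial of $g_v$ divides the first monomial of $g_z$. The reduction step then turns $g_z$ into a monomial multiple of $g_{z-v}$.

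**The $(b,u)$-Buchberger algorithm on vectors**

1. Let $B$ consist of the improving vectors among $\pm e_1,\dots,\pm e_n$.
2. For all $v,v'\in B$ such that $z=v-v'$ fits, proceed as follows. While some $y\in B$ reduces $z$ or $-z$, replace $z$ by $z-y$ or $z+y$, respectively. If the final $z$ is non-zero, add the improving one of $\pm z$ to $B$. Repeat until $B$ does not change.
3. Delete from $B$, one at a time, any vector that does not fit or is reduced by another remaining vector.

This differs in two places from the listing in [14]. The size test is applied to the difference $v-v'$, in accordance with Lemma 3.3 there, and Step 3 is added to ensure minimality.

**Theorem 3.1** *For non-negative integral $A$, $b$ and $u$, the algorithm above terminates. Its output is a test set of minimum cardinality for the family $\text{maximize}\{cx:Ax\le b',\ x\le u',\ x\in\mathbb N^n\}$, where $b'$ and $u'$ are integral, $0\le b'\le b$ and $0\le u'\le u$.*

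*Proof.* Modulo the binomials $g_{e_j}=s^{a_j}r_j-x_j$, every monomial of degree $(\beta,\gamma)$ is congruent to $s^\beta r^\gamma$. By (1), these binomials generate $I_{A'}$.

The inner loop of Step 2 follows a reduction of $g_{v-v'}$ modulo $G=\{g_y:y\in B\}$, in which the current polynomial is always a monomial multiple of $g_z$. So the loop ends, and $z$ fits throughout. Only finitely many vectors fit, so Step 2 ends. Each element of $B$ reduces itself, so every final $z$ in the last round is zero.

An S-binomial $S(g_v,g_{v'})$ is a monomial multiple of $g_{v-v'}$. If its degree is at most $(b,u)$, then $v-v'$ fits, and so the S-binomial reduces to zero. Proposition 2.3 now gives $(*)$.

The deletions in Step 3 preserve $(*)$, so the output is a test set. No remaining leading monomial divides that of another element. By $(*)$, their exponents are therefore distinct minimal non-optimal points of degree at most $(b,u)$. By Theorem 2.4 and Corollary 2.5, applied to $A'$, no test set is smaller. ∎
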